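\documentclass[conference,12pt,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\title{The SF Reinforce Algorithm Converges for Measurable Policy Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the one-simulation smoothed functional (SF) Reinforce algorithm for episodic tasks, whose convergence is known for finite models with smooth policies. We prove almost sure convergence on arbitrary state and action spaces, for policies that are merely measurable in the parameter. The objective may thus be discontinuous. We ask only that the return have a bounded second moment and, when the iterates are projected, that the objective satisfy a H\"older condition at boundary points. The expected return converges, and every limit point of the iterates is stationary in a sense that gives the usual condition for smooth objectives. Away from the boundary, an approximate second-order condition holds at all but a vanishing fraction of the iterations. Our step-size requirement is stronger than the one used in the smooth case. We show that its exponent is sharp and that the boundary condition cannot be dropped.
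\end{abstract}

\section{Introduction}

Policy gradient methods such as Reinforce \cite{williams,sutton} tune a parameterized policy using derivatives of the action probabilities. Smoothed functional (SF) methods \cite{katkul} instead perturb the parameter and observe the resulting cost. For a bounded measurable $f:\R^d\to\R$, a standard Gaussian vector $\Delta$ and $\delta>0$, they rest on the identity
\begin{equation}
\label{sf}
\nabla f_\delta(\theta)=E\left[\Delta\frac{f(\theta+\delta\Delta)}{\delta}\right],
\quad\mbox{where } f_\delta(\theta)=E[f(\theta+\delta\Delta)].
\end{equation}
No derivative of $f$ appears here. Such methods can therefore be run with threshold rules, greedy policies or discontinuous dynamics.

Bhatnagar \cite{bhat} introduced the SF Reinforce algorithm, which estimates (\ref{sf}) from a single episode, with step-sizes $a(n)$ and perturbation sizes $\delta_n\to0$. A stated motivation was to relax regularity requirements on infinite state and action spaces. The main result \cite[Theorem 2]{bhat} is almost sure convergence to the equilibria of a projected gradient ODE. It is proved, however, for finite models, by a Taylor expansion of the value function. Signed and clipped variants are studied in \cite{deepak}.

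Several results are available for less regular objectives. In the Lipschitz case, Davis et al.\ \cite{ddkl} show that all limit points of the stochastic subgradient method are Clarke stationary if the objective is also tame. Paul and Bhatnagar \cite{paul} study convergence to the Clarke stationary set for a two-measurement, two-timescale SF scheme, and Wang et al.\ \cite{wang} obtain a stationary cluster point for another smoothing scheme. Avoidance of strict saddles is known for smooth and for certain weakly convex objectives \cite{pemantle,bhs}; see also \cite{lei} for second-order conditions via Gaussian smoothing. Smoothing of discontinuous objectives goes back to Gupal and Norkin \cite{gupal} and Ermoliev, Norkin and Wets \cite{enw}. The closest recent work is that of Andrieu et al.\ \cite{andrieu1,andrieu2}. To our knowledge, the guarantees at that level of generality give stationarity along a subsequence. They leave open whether the performance converges and whether the other limit points are stationary.

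We answer both questions affirmatively for the recursion of \cite{bhat}, see Theorem~\ref{main}. The difficulty is that the natural Lyapunov function $f_{\delta_n}$ changes with $n$. For a H\"older objective these changes are summable. For a measurable one, each halving of $\delta_n$ can raise it by a fixed amount. This is a real obstruction: with exact gradients in place of the estimates, the performance can oscillate forever (see Section~\ref{examples}).

Our proof uses the noise of the estimator. By the heat equation, lowering $\delta$ raises $f_\delta$ only where its Laplacian is negative. We show that negative curvature forces the estimator to be noisy in the corresponding direction, so no excitation assumption is needed. The iterates then spend so little time at such points that the total increase is finite.

Several ingredients come from earlier work. The behavior of extrema under Gaussian smoothing is a basic principle of scale-space theory \cite{koenderink}, and the heat equation is used for homotopy methods in \cite{iwakiri}. We treat the projection by the Moreau envelope argument of Davis and Drusvyatskiy \cite{dd}. Comparing two trajectories near a saddle, and converting displacement into descent, are ideas from Jin et al.\ \cite{jin}. A link between negative curvature and gradient noise was found in another model by Daneshmand et al.\ \cite{daneshmand}.

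\section{The Basic MDP Setting}

\subsection{The Episodic Setting on General Spaces}

Consider a Markov decision process with arbitrary measurable state and action spaces, a measurable single-stage cost, a terminal state and a fixed initial distribution. Let $C\subset\R^d$ be nonempty, closed and convex, with boundary $\partial C$. We allow $C=\R^d$. For $\theta\in C$, let $\phi_\theta$ be a randomized or deterministic policy, jointly measurable in $\theta$ and the state. Let $G$ be the total cost of an episode. The objective to be minimized is $F(\theta)=E_\theta[G]$.

\begin{assumption}
\label{model}
(i) Episodes terminate almost surely under each $\phi_\theta$, and there is $B\geq1$ with $E_\theta[G^2]\leq B^2$ for all $\theta\in C$.

(ii) There are $L<\infty$ and $\beta\in(0,1]$ such that $|F(y)-F(x)|\leq L\|y-x\|^\beta$ for all $x\in\partial C$ and $y\in C$.
\end{assumption}

Part (ii) is void when $C=\R^d$, and it never requires continuity at an interior point. The parameter can also be confined to a rectangle without (ii). One takes $C=\R^d$ and folds $\theta$ into the rectangle by repeated reflection before using it, which makes $F$ periodic in each coordinate.

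The setting of \cite{bhat} is a special case. There the model is finite, $C$ is a compact rectangle, and the policies are proper and continuously differentiable. By compactness, the episode length has a geometric tail uniformly in $\theta$, which gives (i). Further, $F$ is continuously differentiable, which gives (ii).

\subsection{The Stationary Points}

Let $\Gamma$ be the Euclidean projection onto $C$ and put $f=F\circ\Gamma$. Then $f$ is measurable and $|f|\leq B$. Let $N_C(y)$ be the normal cone of $C$ at $y$. For $\eta>0$, define
\[
H_\eta=\{y\in C\mid \dist(0,\nabla f_\delta(y)+N_C(y))\leq\eta
\mbox{ for some }\delta\in(0,\eta]\},
\qquad H=\bigcap_{\eta>0}\operatorname{cl}H_\eta .
\]
We call the points of $H$ stationary. This is a constrained form of the mollifier stationarity of \cite{enw}. The next lemma relates it to familiar conditions.

\begin{lemma}
\label{meaning}
(i) If $F$ is Lipschitz and $x\in H$, then $0\in\partial f(x)+N_C(x)$, where $\partial f$ is the Clarke subdifferential.

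(ii) If $C$ is a rectangle with nonempty interior, $F$ is continuously differentiable and $x\in H$, then $-\nabla F(x)\in N_C(x)$. Thus $x$ is an equilibrium of the projected gradient ODE of \cite{bhat}.

(iii) Suppose that $\tr(\Sigma\nabla^2f)+e^T\nabla f\leq-1$ in the sense of distributions near an interior point $x$, for a fixed matrix $\Sigma$ and vector $e$. Then $\tr(\Sigma\nabla^2f_\delta)+e^T\nabla f_\delta\leq-1/2$ on a fixed neighborhood of $x$ for all small $\delta$. In particular, if $\Sigma=0$, then $x\notin H$.
\end{lemma}

\begin{proof}
For (i), we have $\nabla f_\delta(y)=E[\nabla f(y+\delta\Delta)]$. These vectors are bounded. Their limit points as $(y,\delta)\to(x,0)$ lie in the closed convex hull of the gradients of $f$ on any neighborhood of $x$, hence in $\partial f(x)$. The claim follows since $N_C$ has a closed graph.

For (ii), the same formula gives $\nabla_if_\delta(y)=\pi_i\nabla_iF(x)+o(1)$. Here $\pi_i$ is the probability that $\Gamma$ leaves the $i$th coordinate of $y+\delta\Delta$ unchanged, and $\pi_i\in[1/3,1]$ for small $\delta$. The normal cones of a rectangle are invariant under positive scalings of the coordinates, which proves (ii).

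For (iii), test the inequality against the $N(y,\delta^2I)$ density multiplied by a nonnegative smooth cutoff that equals one near $x$. For $y$ near $x$, the discarded part of the density and its first two derivatives tend to zero in $L^1$, uniformly in $y$. Since $f$ is bounded, the claim follows.
\end{proof}

\section{The SF Reinforce Algorithm}

Fix any $\theta(0)\in C$. At iteration $n$, draw $\Delta(n)\sim N(0,I)$ independently of the past. Run one fresh episode with the parameter $\Gamma(\theta(n)+\delta_n\Delta(n))$, and let $G^n$ be its total cost. The update of \cite{bhat} is
\begin{equation}
\label{alg}
\theta(n+1)=\Gamma\left(\theta(n)-a(n)\Delta(n)\frac{G^n}{\delta_n}\right).
\end{equation}
We write $\epsilon_n=a(n)/\delta_n^2$.

\begin{assumption}
\label{steps}
The sequences $a(n),\delta_n$ are positive and deterministic, with $\delta_n\downarrow0$ and
\[
\sum_na(n)=\infty,\qquad \sum_n\epsilon_n^2<\infty .
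\]
Further, there are $K_0<\infty$ and $\kappa\in(1/2,1)$ such that, for $1\leq n\leq k\leq2n$,
\[
\delta_n\leq\left(1+\frac{K_0}{n}\right)\delta_{n+1},\qquad
\frac1{K_0}\leq\frac{a(k)}{a(n)}\leq K_0,\qquad
\epsilon_n\geq\frac{n^{-\kappa}}{K_0}.
\]
\end{assumption}

For $a(n)=(n+1)^{-\alpha}$ and $\delta_n=(n+1)^{-\gamma}$, with $\alpha\leq1$ and $\gamma>0$, this holds exactly when
\[
\alpha-2\gamma>1/2 .
\]
The condition $\sum_n(a(n)/\delta_n)^2<\infty$ of \cite{bhat} is the weaker $\alpha-\gamma>1/2$. Proposition~\ref{sharp} shows that it does not suffice in our setting.

\section{Convergence Analysis}

Assumptions~\ref{model} and \ref{steps} are in force throughout this section. The letters $K$ and $c$ denote positive deterministic constants that do not depend on $n$ and may change between occurrences. For $n\leq k\leq2n$, the ratios $\delta_k/\delta_n$ and $\epsilon_k/\epsilon_n$ lie in $[c,K]$. Square summability therefore gives $\epsilon_n\leq Kn^{-1/2}$. Also, $n\epsilon_n\to\infty$.

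Let $u_n=f_{\delta_n}$ and let $\F_n$ be the history before $\Delta(n)$ is drawn. Then $E[G^n\mid\F_n]=u_n(\theta(n))$. By (\ref{sf}),
\[
D_n:=\Delta(n)\frac{G^n}{\delta_n}=\nabla u_n(\theta(n))+M_{n+1},
\]
where
\begin{equation}
\label{noise}
E[M_{n+1}\mid\F_n]=0,\qquad
E[\|M_{n+1}\|^2\mid\F_n]\leq E[\|D_n\|^2\mid\F_n]\leq dB^2/\delta_n^2 .
\end{equation}
We measure the decrease in the perturbation size and the negative curvature at the iterate by
\[
w_n=1-\frac{\delta_{n+1}^2}{\delta_n^2}\leq\frac Kn,\qquad
\ell_n=\delta_n^2\max\{0,-\lambda_{\min}(\nabla^2u_n(\theta(n)))\}.
\]

\begin{lemma}
\label{smooth}
For any unit vector $e$,
\begin{equation}
\label{hess}
\delta^2e^T\nabla^2f_\delta(y)e=E[((e^T\Delta)^2-1)f(y+\delta\Delta)].
\end{equation}
We have $\|\nabla u_n\|\leq B/\delta_n$ and $\|\nabla^2u_n\|\leq2B/\delta_n^2$, so $\ell_n\leq2B$. Further, for $1\leq n\leq k\leq2n$ and $x,y\in\R^d$,
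\begin{align}
\|\delta_{n+1}^2\nabla u_{n+1}(y)-\delta_n^2\nabla u_n(y)\|&\leq K\delta_n/n,\label{gradvar}\\
\delta_n^2\|\nabla^2u_k(y)-\nabla^2u_n(x)\|&\leq K\left(\frac{\|y-x\|}{\delta_n}+\frac{k-n}{n}\right),\label{hessvar}\\
u_{n+1}(y)-u_n(y)&\leq Kw_n\left(\ell_n+\frac{\|y-\theta(n)\|}{\delta_n}\right)+\frac K{n^2}.\label{heat}
\end{align}
\end{lemma}

\begin{proof}
Differentiating the Gaussian density gives (\ref{sf}), (\ref{hess}) and the two stated bounds. It also shows that the derivatives of $f_\delta$ of order $j\leq4$ are bounded by $K\delta^{-j}$, and that
\[
\partial_sf_{\sqrt s}=\tfrac12\tr\nabla^2f_{\sqrt s}.
\]
Since $\delta_n^2-\delta_k^2\leq K\delta_n^2(k-n)/n$, the mean value theorem gives (\ref{gradvar}) and (\ref{hessvar}). A Taylor expansion in $s$ gives
\[
u_{n+1}(y)-u_n(y)\leq-\tfrac12w_n\delta_n^2\tr\nabla^2u_n(y)+Kw_n^2 .
\]
Finally, $-\delta_n^2\tr\nabla^2u_n(y)\leq d\ell_n+K\|y-\theta(n)\|/\delta_n$ by (\ref{hessvar}). This proves (\ref{heat}).
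\end{proof}

Our Lyapunov function is a Moreau envelope of $u_n$. We include a linear term, which will later control the displacement of the iterates. Put $\rho_n=4B/\delta_n^2$ and, for a fixed $b\in\R^d$ with $\|b\|\leq1$, let
\[
W_n^b=\min_{y\in C}\left\{u_n(y)+b^Ty+\frac{\rho_n}2\|y-\theta(n)\|^2\right\}.
\]
The function in braces is $(\rho_n/2)$-strongly convex. Let $p_n^b$ be its minimizer and set $v_n^b=\rho_n(\theta(n)-p_n^b)$. We omit the superscript when $b=0$. The optimality condition, and the same condition tested against $\theta(n)\in C$, read
\begin{equation}
\label{opt}
v_n^b\in\nabla u_n(p_n^b)+b+N_C(p_n^b),\qquad
(v_n^b)^T(\nabla u_n(p_n^b)+b)\geq\|v_n^b\|^2 .
\end{equation}
From the definitions, (\ref{opt}), strong convexity and Lemma~\ref{smooth},
\begin{equation}
\label{prox}
\begin{gathered}
|W_n|\leq B,\qquad \|v_n\|\leq B/\delta_n,\qquad \|v_n^b-v_n\|\leq2,\\
\|\nabla u_n(\theta(n))-\nabla u_n(p_n^b)\|\leq\tfrac12\|v_n^b\|.
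\end{gathered}
\end{equation}
We also have
\begin{equation}
\label{interior}
\|\nabla u_n(\theta(n))\|\leq2\|v_n\|\quad\mbox{if }\dist(\theta(n),\partial C)\geq\delta_n/2,
\end{equation}
where the distance to the empty set is infinite. Indeed, if $p_n$ is interior, then $v_n=\nabla u_n(p_n)$ and (\ref{prox}) applies. Otherwise $\|v_n\|\geq\rho_n\delta_n/2=2B/\delta_n$.

\begin{lemma}
\label{descent}
For all $n$ beyond a deterministic index,
\begin{equation}
\label{onestep}
W_{n+1}^b\leq W_n^b-\frac{a(n)}8\|v_n^b\|^2+2a(n)\|b\|^2+R_n+Y_{n+1}^b .
\end{equation}
Here $Y_{n+1}^b=-(\rho_{n+1}/\rho_n)a(n)(v_n^b)^TM_{n+1}$, while $R_n\geq0$ does not depend on $b$ and satisfies
\begin{equation}
\label{rem}
E[R_n]\leq K\left(w_nE[\ell_n]+n^{\kappa-2}+\epsilon_n^2\right).
\end{equation}
Consequently, for all $N\geq1$,
\begin{equation}
\label{apriori}
\sum_{k=N}^{4N}a(k)E\|v_k\|^2\leq K .
\end{equation}
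\end{lemma}

\begin{proof}
Write $p=p_n^b$, $v=v_n^b$ and $a=a(n)$. Since $p\in C$, we have $\|\theta(n+1)-p\|\leq\|v/\rho_n-aD_n\|$. Using $p$ as a candidate in the definition of $W_{n+1}^b$ gives
\[
W_{n+1}^b-W_n^b\leq u_{n+1}(p)-u_n(p)
+\frac{\rho_{n+1}-\rho_n}{2\rho_n^2}\|v\|^2
-\frac{\rho_{n+1}}{\rho_n}av^TD_n+\frac{\rho_{n+1}}2a^2\|D_n\|^2 .
\]
By (\ref{heat}) and Young's inequality,
\[
u_{n+1}(p)-u_n(p)\leq Kw_n\ell_n+\frac{K\delta_n\|v\|}n+\frac K{n^2}
\leq Kw_n\ell_n+\frac a{16}\|v\|^2+\frac K{n^2\epsilon_n}.
\]
The next term is at most $Ka\|v\|^2/(n\epsilon_n)$, hence at most $a\|v\|^2/16$ for large $n$. By (\ref{opt}) and (\ref{prox}),
\[
v^T\nabla u_n(\theta(n))\geq\tfrac12\|v\|^2-\|b\|\|v\|\geq\tfrac14\|v\|^2-\|b\|^2 .
\]
As $1\leq\rho_{n+1}/\rho_n\leq2$ for large $n$, we obtain (\ref{onestep}) with
\[
R_n=Kw_n\ell_n+\frac K{n^2\epsilon_n}+\rho_na^2\|D_n\|^2 .
\]
Now (\ref{rem}) follows from (\ref{noise}). For (\ref{apriori}), take $b=0$, take expectations and sum, using $|W_k|\leq B$ and $w_k\ell_k\leq K/k$. The finitely many initial terms are bounded by (\ref{prox}).
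\end{proof}

The bound (\ref{apriori}) allows a fixed amount of descent in each of infinitely many blocks, so it does not yet give convergence. We shall use it to prove that $\sum_nw_nE[\ell_n]<\infty$. The first step is to show that negative curvature produces noise.

\begin{lemma}
\label{excite}
Let $e$ be an $\F_n$-measurable unit vector and let $0<\lambda\leq1$. On the event $\delta_n^2e^T\nabla^2u_n(\theta(n))e\leq-\lambda$, we have
\[
E\left[|\delta_ne^TM_{n+1}|^{3/2}\mid\F_n\right]^{2/3}\geq c\lambda^2,
\]
where $c$ depends only on $B$.
\end{lemma}

\begin{proof}
Condition on $\F_n$. Put $\xi=e^T\Delta(n)$ and $X=\delta_ne^TM_{n+1}=\xi G^n-E[\xi G^n]$. By (\ref{hess}), $|E[(\xi^2-1)G^n]|\geq\lambda$.

Let $\eta=\lambda/(2B)$. Since $|E[G^n\mid\Delta(n)]|\leq B$, the event $\{|\xi|\leq\eta\}$ contributes at most $BP(|\xi|\leq\eta)\leq\lambda/2$ in absolute value. On its complement,
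\[
(\xi^2-1)G^n=(\xi-1/\xi)\left(X+E[\xi G^n]\right).
\]
The function $(\xi-1/\xi)1_{\{|\xi|>\eta\}}$ is odd, so the constant $E[\xi G^n]$ contributes nothing to the expectation. H\"older's inequality now gives
\[
\lambda/2\leq\|X\|_{L^{3/2}}\left(\|\xi\|_{L^3}+1/\eta\right)\leq K\|X\|_{L^{3/2}}/\lambda .
\]
\end{proof}

Define
\[
\mu=\frac{1-\kappa}{50},\qquad \lambda_n=n^{-\mu},\qquad
m_n=n+\left\lceil\frac1{\lambda_n^2\epsilon_n}\right\rceil,
\]
and let $\Omega_n$ be the event that $\ell_n\geq\lambda_n$ and $\dist(\theta(n),\partial C)\geq\delta_n$.

\begin{proposition}
\label{escape}
For all $n$ beyond a deterministic index, $m_n\leq2n$ and
\[
E\left[\sum_{k=n}^{m_n-1}a(k)\|v_k\|^2\;\Big|\;\F_n\right]\geq c\lambda_n^{38}
\quad\mbox{on }\Omega_n .
\]
\end{proposition}

\begin{proof}
Condition on $\F_n$ and suppose that $\Omega_n$ holds. Drop the index $n$ from $\lambda_n,\ell_n,\delta_n,\epsilon_n,m_n$, and put $h_k=a(k)/\delta^2$. Since $\lambda^{50}=n^{\kappa-1}\geq n^{-1/2}$, for large $n$ and $n\leq k<m$ we have
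\begin{equation}
\label{scales}
\epsilon\leq K\lambda^{50},\quad \frac{m-n}n\leq K\lambda^{48},\quad
c\epsilon\leq h_k\leq K\epsilon,\quad
\frac c{\lambda^2}\leq\sum_{j=n}^{m-1}h_j\leq\frac K{\lambda^2}.
\end{equation}
In particular, $m\leq2n$. Let $\Lambda=\delta^2\nabla^2u_n(\theta(n))$. Its eigenvalues lie in $[-\ell,2B]$, and we fix a unit eigenvector $e$ for $-\ell$. Let $r=\lambda^{12}$, and let $U\subset C$ be the closed ball of radius $r\delta$ about $\theta(n)$. By (\ref{hessvar}),
\begin{equation}
\label{frozen}
\|\delta^2\nabla^2u_k(y)-\Lambda\|\leq Kr,\qquad y\in U,\ n\leq k\leq m .
\end{equation}

\emph{Step 1: Two copies.} Let $\theta'(k)$, $k\geq n$, be an independent copy of the algorithm started at $\theta(n)$, with noise $M'_{k+1}$. Let $\tau_1$ be the first $k>n$ for which the unprojected point $\theta(k-1)-a(k-1)D_{k-1}$ lies outside $U$. Define $\tau_2$ likewise for the copy, and let $\tau=\min(\tau_1,\tau_2)$. Before time $\tau$, both copies are in $U$ and neither has been projected.

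For $k<\tau$, put $\zeta_{k+1}=\delta(M_{k+1}-M'_{k+1})$. For $k\geq\tau$, put $\zeta_{k+1}=\pm e$ with a fresh fair sign. These are martingale differences for the joint filtration, with $E\|\zeta_{k+1}\|^2\leq K$. Moreover,
\begin{equation}
\label{zeta}
\|e^T\zeta_{k+1}\|_{L^{3/2}}\geq c\lambda^2,\qquad n\leq k<m .
\end{equation}
To see this, condition on the joint history at time $k$. If $k\geq\tau$, the bound is clear. If $k<\tau$, then (\ref{frozen}) gives $\delta_k^2e^T\nabla^2u_k(\theta(k))e\leq-c\lambda$, so Lemma~\ref{excite} applies to $M_{k+1}$. By Jensen's inequality, subtracting the independent centered term $M'_{k+1}$ does not reduce the norm.

\emph{Step 2: The accumulated noise.} Set
\[
\Pi_k=\prod_{j=n}^{k-1}(1+h_j\ell),\qquad
Z_k=\sum_{j=n}^{k-1}\frac{h_j\zeta_{j+1}}{\Pi_{j+1}},\qquad
\sigma^2=\sum_{j=n}^{m-1}\frac{h_j^2}{\Pi_{j+1}^2},
\]
and let $Z^*=\max_{n\leq k\leq m}\|Z_k\|$. Doob's inequality gives $E[(Z^*)^2]\leq K\sigma^2$.

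For real martingale differences $d_j$ and $1<p<\infty$, Burkholder's inequality \cite{burkholder} states that $\|\sum_jd_j\|_{L^p}\geq c_p\|(\sum_jd_j^2)^{1/2}\|_{L^p}$, with $c_p>0$ depending only on $p$. For $p\leq2$, the last norm is at least $(\sum_j\|d_j\|_{L^p}^2)^{1/2}$, by the reverse Minkowski inequality in $L^{p/2}$. Hence (\ref{zeta}) gives $\|e^TZ_m\|_{L^{3/2}}\geq2c_1\lambda^2\sigma$ for a constant $c_1>0$. By H\"older's inequality,
\[
E|e^TZ_m|^{3/2}\leq(c_1\lambda^2\sigma)^{3/2}
+K\sigma^{3/2}P(|e^TZ_m|>c_1\lambda^2\sigma)^{1/4}.
\]
Combining these bounds, and applying Markov's inequality to $(Z^*)^2$, we get
\begin{equation}
\label{anti}
P(|e^TZ_m|>c_1\lambda^2\sigma)\geq c\lambda^{12},\qquad
P(Z^*>\lambda^{-7}\sigma)\leq K\lambda^{14}.
\end{equation}

\emph{Step 3: Exit from the ball.} Suppose that $\tau>m$, and put $y_k=(\theta(k)-\theta'(k))/(\delta\Pi_k)$. Subtracting the two recursions and using (\ref{frozen}) gives $y_n=0$ and
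\begin{equation}
\label{linear}
y_{k+1}=Q_ky_k+h_kA_ky_k-(Z_{k+1}-Z_k),\qquad
Q_k=\frac{I-h_k\Lambda}{1+h_k\ell},
\end{equation}
for matrices $A_k$ with $\|A_k\|\leq Kr$. For large $n$, the $Q_k$ are diagonal in an orthonormal eigenbasis of $\Lambda$, with entries in $[0,1]$. Also, $Q_ke=e$.

Each diagonal entry of $Q_{k-1}\cdots Q_{j+1}$ is therefore nondecreasing in $j$ and lies in $[0,1]$. Summation by parts in each coordinate gives
\[
\left\|\sum_{j=n}^{k-1}Q_{k-1}\cdots Q_{j+1}(Z_{j+1}-Z_j)\right\|\leq2\sqrt d\,Z^* .
\]
By (\ref{scales}), $\sum_kh_k\|A_k\|\leq K\lambda^{10}\leq1/2$. Solving (\ref{linear}) thus yields $\max_{n\leq k\leq m}\|y_k\|\leq4\sqrt d\,Z^*$. Multiplying (\ref{linear}) by $e^T$ and summing, we obtain
\[
|e^TZ_m|\leq\|y_m\|+K\lambda^{10}Z^* .
\]
Now $\Pi_m\geq\exp(\frac\ell2\sum_kh_k)\geq\exp(cn^\mu)$, whereas $\sigma\geq\epsilon/2\geq c/n$. So $\|y_m\|\leq2r/\Pi_m\leq\lambda^3\sigma$ for large $n$. If in addition $Z^*\leq\lambda^{-7}\sigma$, it follows that
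\[
|e^TZ_m|\leq K\lambda^3\sigma<c_1\lambda^2\sigma .
\]
Comparing with (\ref{anti}) gives $P(\tau\leq m)\geq c\lambda^{12}$. By symmetry of the two copies, $P(\tau_1\leq m)\geq c\lambda^{12}$ as well, with a smaller constant.

\emph{Step 4: From exit to descent.} By Doob's inequality, (\ref{noise}) and (\ref{scales}),
\[
P\left(\max_{n\leq k\leq m}\Big\|\sum_{j=n}^{k-1}h_j\delta M_{j+1}\Big\|>\frac r2\right)
\leq\frac K{r^2}\sum_{j=n}^{m-1}h_j^2\leq K\lambda^{24}.
\]
On $\{\tau_1\leq m\}$, we have $\|\sum_{k=n}^{\tau_1-1}h_k\delta D_k\|>r$. Hence, with probability at least $c\lambda^{12}$, both $\tau_1\leq m$ and
\[
\sum_{k=n}^{\tau_1-1}h_k\delta\|\nabla u_k(\theta(k))\|\geq r/2 .
\]
The bound (\ref{interior}) applies for $n\leq k<\tau_1$. On this event, the Cauchy--Schwarz inequality therefore gives
\[
\sum_{k=n}^{m-1}a(k)\|v_k\|^2\geq\frac{r^2}{16\sum_{k=n}^{m-1}h_k}\geq c\lambda^{26}.
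\]
Multiplying by the probability of the event completes the proof.
\end{proof}

\begin{lemma}
\label{summable}
We have $\sum_{n=N}^{2N-1}P(\Omega_n)\leq KN^{1-10\mu}$ for all $N\geq1$. Further, $\sum_nE[R_n]<\infty$.
\end{lemma}

\begin{proof}
It suffices to consider large $N$. Take expectations in Proposition~\ref{escape} and sum over $N\leq n<2N$. Each index $k$ that occurs lies in $[N,4N]$, and it occurs at most $\max_{N\leq n<2N}(m_n-n)\leq KN^{\kappa+2\mu}$ times. By (\ref{apriori}),
\[
cN^{-38\mu}\sum_{n=N}^{2N-1}P(\Omega_n)\leq KN^{\kappa+2\mu}.
\]
This is the first claim, since $\kappa+40\mu=1-10\mu$.

Next suppose that $\|\theta(n)-x\|<\delta_n$ for some $x\in\partial C$. We may subtract the constant $f(x)$ from $f$ in (\ref{hess}). Since $\Gamma$ is nonexpansive, Assumption~\ref{model}(ii) gives
\[
|f(\theta(n)+\delta_n\Delta)-f(x)|\leq L\delta_n^\beta(1+\|\Delta\|)^\beta,
\]
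so $\ell_n\leq K\delta_n^\beta$. In all cases, then,
\[
w_n\ell_n\leq\frac Kn\left(\lambda_n+1_{\Omega_n}\right)+Kw_n\delta_n^\beta .
\]
The first term has summable expectation, by the first claim applied to dyadic blocks. The second is summable because $w_n\delta_n^\beta\leq(2/\beta)(\delta_n^\beta-\delta_{n+1}^\beta)$. Now use (\ref{rem}).
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{main}
Under Assumptions~\ref{model} and \ref{steps}, for every $\theta(0)\in C$, we have $\sum_na(n)E\|v_n\|^2<\infty$. Further, the following hold almost surely for the iterates (\ref{alg}).

(a) The expected return $E[G^n\mid\F_n]=f_{\delta_n}(\theta(n))$ converges to a finite random limit $J$, and $\frac1N\sum_{n<N}G^n\to J$.

(b) For every $\eta>0$, $\dist(\theta(n),H_\eta)\to0$. In particular, every limit point of $\theta(n)$ lies in $H$. If $C$ is compact, or if $C=\R^d$ and $F$ is periodic in each coordinate, then $\dist(\theta(n),H)\to0$.

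(c) With $o(N^{1-\mu})$ exceptions, every $n\leq N$ for which $\dist(\theta(n),\partial C)\geq\delta_n$ satisfies
\[
\|\nabla f_{\delta_n}(\theta(n))\|\leq\frac{n^{-\mu}}{\delta_n},\qquad
\lambda_{\min}\left(\nabla^2f_{\delta_n}(\theta(n))\right)\geq-\frac{n^{-\mu}}{\delta_n^2}.
\]
\end{theorem}

\begin{proof}
Take expectations in (\ref{onestep}) with $b=0$ and sum. Lemma~\ref{summable} gives $\sum_na(n)E\|v_n\|^2<\infty$. By (\ref{noise}) and (\ref{prox}),
\[
E[(Y_{n+1}^b)^2]\leq K\epsilon_na(n)(1+E\|v_n\|^2).
\]
This is summable, since $\epsilon_na(n)=\epsilon_n^2\delta_n^2$. Thus, almost surely, the series
\begin{equation}
\label{series}
\sum_na(n)\|v_n\|^2,\qquad\sum_nR_n,\qquad\sum_nY_{n+1}^b
\end{equation}
converge, where $b$ ranges over $0$ and the $2d$ signed coordinate vectors. By (\ref{onestep}), the bounded sequence $W_n$ is eventually the sum of a nonincreasing sequence and a convergent one. It therefore has a limit $J$.

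We next show that $q_n:=\delta_n\|v_n\|=4B\|\theta(n)-p_n\|/\delta_n$ tends to zero. The point $p_n$ minimizes the $2B$-strongly convex function $\delta_n^2u_n(y)+2B\|y-\theta(n)\|^2$ over $C$. By (\ref{gradvar}),
\[
\|p_{n+1}-p_n\|\leq K\left(\delta_n/n+\|\theta(n+1)-\theta(n)\|\right).
\]
Since $q_n\leq B$ and $1/n\leq K\epsilon_n$, this gives
\[
|q_{n+1}-q_n|\leq K\epsilon_n(1+\|\Delta(n)\||G^n|).
\]
The factor in parentheses has bounded conditional first and second moments, and $\sum_n\epsilon_n^2<\infty$. By martingale convergence, almost surely,
\[
|q_k-q_j|\leq K\sum_{i=j}^{k-1}\epsilon_i+o(1)
\quad\mbox{as }j\to\infty,\mbox{ uniformly in }k\geq j .
\]
If $q_j\geq2\eta$ for a large $j$, then $q_k\geq\eta$ as long as $\sum_{i=j}^{k-1}\epsilon_i\leq\eta/(2K)$. As $\sum_i\epsilon_i=\infty$, this forces $\sum_{k\geq j}\epsilon_kq_k^2\geq\eta^3/(2K)$. But $\epsilon_kq_k^2=a(k)\|v_k\|^2$ is summable. Hence $q_n\to0$.

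The function $u_n(y)+b^Ty$ is $(B/\delta_n+1)$-Lipschitz. So, by (\ref{prox}),
\begin{equation}
\label{gap}
0\leq u_n(\theta(n))+b^T\theta(n)-W_n^b
\leq\left(\frac B{\delta_n}+1\right)\frac{\|v_n^b\|}{\rho_n}
\leq K(q_n+\delta_n)\to0 .
\end{equation}
With $b=0$, we get $u_n(\theta(n))\to J$. The strong law for martingale differences with bounded variance completes (a).

For (b), fix $\eta>0$ and let $k(n)$ be the first $k\geq n$ with $\|v_k\|\leq\eta$. It is finite by (\ref{series}), because $\sum_ka(k)=\infty$. Moreover,
\[
\sum_{i=n}^{k(n)-1}a(i)\leq\eta^{-2}\sum_{i\geq n}a(i)\|v_i\|^2\to0 .
\]
Summing (\ref{onestep}) from $n$ to $k(n)-1$ therefore gives $W_{k(n)}^b-W_n^b\leq o(1)$ for each signed coordinate vector $b$. By (\ref{gap}), $W_n^b=J+b^T\theta(n)+o(1)$. It follows that $\theta(k(n))-\theta(n)\to0$, and hence $p_{k(n)}-\theta(n)\to0$. By (\ref{opt}), $p_{k(n)}\in H_\eta$ for large $n$. This proves the first two claims of (b). The last follows by compactness of $C$, or of a period cell.

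For (c), Lemma~\ref{summable} gives $\sum_nn^{\mu-1}1_{\Omega_n}<\infty$ almost surely. If $q_n>\lambda_n/2$, then $\epsilon_nq_n^2\geq cn^{-\kappa-2\mu}\geq cn^{\mu-1}$. Thus $\sum_nn^{\mu-1}1_{\{q_n>\lambda_n/2\}}<\infty$ as well. By Kronecker's lemma, these two events occur at $o(N^{1-\mu})$ indices up to $N$. At the remaining indices, the claim follows from (\ref{interior}) and the definition of $\Omega_n$.
\end{proof}

By Lemma~\ref{meaning}(ii), part (b) gives the conclusion of \cite[Theorem 2]{bhat} in the finite smooth setting, for the step-sizes considered here. Part (c) goes beyond first-order stationarity. Suppose that $n^\mu\delta_n^2\to\infty$, as with $\delta_n=1/\log(n+2)$ and $a(n)=\delta_n^2(n+1)^{-2/3}$. Then, almost surely, the iterates do not converge to any point at which the hypothesis of Lemma~\ref{meaning}(iii) holds with a positive semidefinite $\Sigma$. This excludes every interior point near which $F$ is strongly concave along one fixed direction, however irregular $F$ is in the other directions.

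\section{Some Counterexamples}
\label{examples}

We first note that the noise is essential. Let $C=\R$ and $F(z)=\sin(\log|z|)$, with $F(0)=0$. If $D_n$ is replaced by its conditional mean and $\theta(0)=0$, then the iterates stay at $0$ by symmetry. With $\mathrm i=\sqrt{-1}$,
\begin{equation}
\label{osc}
E[\sin(\log|\delta_n\Delta|)]=\operatorname{Im}\left(\delta_n^{\mathrm i}E|\Delta|^{\mathrm i}\right).
\end{equation}
The number $E|\Delta|^{\mathrm i}$ is $2^{\mathrm i/2}/\sqrt\pi$ times Euler's gamma function at $(1+\mathrm i)/2$, so it is nonzero. Since $\log\delta_n\to-\infty$ with vanishing increments, (\ref{osc}) does not converge.

The next two results concern (\ref{alg}) itself. Both use a one-stage problem in which the action equals the parameter. The first shows that the threshold $\alpha-2\gamma=1/2$ cannot be lowered.

\begin{proposition}
\label{sharp}
Let $a(n)=(n+1)^{-\alpha}$ and $\delta_n=(n+1)^{-\gamma}$, with $\alpha<1$ and $\alpha-2\gamma<1/2<\alpha-\gamma$. There is a problem satisfying Assumption~\ref{model} for which $f_{\delta_n}(\theta(n))$ almost surely fails to converge.
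\end{proposition}

\begin{proof}
The hypotheses give $0<\gamma<1/2$ and $\alpha-2\gamma>0$. Choose $q>2$ with $q(\alpha-2\gamma)<1$, and $\beta\in(0,1]$ with $\alpha+\beta\gamma\leq1$. Let $C=[-1,1]$ and
\[
F(\theta)=|\theta|^\beta+1_{\{\theta>0\}} .
\]
The cost is $F(\theta)+s$, where the initial state $s$ has a symmetric law with $P(|s|>t)=t^{-q}$ for $t\geq1$. Assumption~\ref{model} holds.

Put $r_n=\delta_n\log n$. Let $n$ be large and $r_n\leq|\theta|\leq1$. The derivative $u_n'(\theta)$ is the integral of the $N(\theta,\delta_n^2)$ density against the signed measure $df$. The interval between $\theta/2$ and $\theta$ has Gaussian mass at least $1/3$. The part of $df$ whose sign is opposite to that of $\theta$ has mass at most $2$ and lies at distance at least $r_n$ from $\theta$. Hence
\[
\operatorname{sign}(\theta)u_n'(\theta)\geq\frac\beta3|\theta|^{\beta-1}
-\frac2{\delta_n}e^{-(\log n)^2/2}\geq\frac\beta4|\theta|^{\beta-1}.
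\]
Let $V_n=\max(|\theta(n)|-r_n,0)^2$. As a function of $\theta(n)$, this has a $2$-Lipschitz derivative and is not increased by $\Gamma$. Therefore
\[
E[V_{n+1}]\leq E[V_n]-\frac\beta4a(n)\delta_n^\beta P(|\theta(n)|>2r_n)
+K\frac{a(n)^2}{\delta_n^2}+2|r_n-r_{n+1}| .
\]
The last two terms are summable, and $a(n)\delta_n^\beta\geq1/(n+1)$. Thus $\sum_nn^{-1}1_{\{|\theta(n)|>2r_n\}}$ is almost surely finite, and so
\begin{equation}
\label{often}
\sum_nn^{-1}1_{\{|\theta(n)|\leq2r_n\}}=\infty\quad\mbox{a.s.}
\end{equation}

Let $t_n=4(\log n)/\epsilon_n$. Consider the two events $\{\Delta(n)\in[1,2],\ \pm s\in[t_n,2t_n]\}$ in episode $n$. Each has conditional probability at least $ct_n^{-q}$, which exceeds $1/n$ for large $n$. On each, the step has length in $[3r_n,17r_n]$, and the two directions are opposite.

By (\ref{often}) and the conditional Borel--Cantelli lemma, $\theta(n+1)$ lies in $[r_n,19r_n]$ infinitely often and in $[-19r_n,-r_n]$ infinitely often. Along these two subsequences, $u_{n+1}(\theta(n+1))$ tends to $1$ and to $0$, respectively.
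\end{proof}

\begin{proposition}
Theorem~\ref{main}(a) is false if Assumption~\ref{model}(ii) is omitted.
\end{proposition}

\begin{proof}
Let $C=[0,1]$ and $\theta(0)=0$. The cost is deterministic, with $F(0)=0$ and $F(\theta)=1+\frac1{25}\sin(\log\theta)$ for $\theta>0$. Take $a(n)=(n+n_0)^{-\alpha}$ and $\delta_n=(n+n_0)^{-\gamma}$, with $\gamma>0$ and $1/2+2\gamma<\alpha\leq1$. Choose $n_0$ so large that $4\sum_n\epsilon_n^2\leq1/2$ and $\delta_n^2/\delta_{n+1}^2\leq1+\epsilon_n/5$ for all $n$.

Put $x_n=\theta(n)/\delta_n$. When $x_n\leq1$, (\ref{sf}) gives
\[
\delta_nu_n'(\theta(n))\geq(2\pi)^{-1/2}e^{-1/2}-1/25\geq1/5,
\]
and consequently
\[
E[x_{n+1}^2\mid\F_n]\leq\left(1+\frac{\epsilon_n}5\right)
\left(x_n^2-\frac25\epsilon_nx_n+2\epsilon_n^2\right)
\leq x_n^2-\frac15\epsilon_nx_n+4\epsilon_n^2 .
\]
Thus $x_n^2+\frac15\sum_{k<n}\epsilon_kx_k+4\sum_{k\geq n}\epsilon_k^2$, stopped when $x_n$ first exceeds $1$, is a nonnegative supermartingale with initial value at most $1/2$. With probability at least $1/2$ it is never stopped. Almost surely on that event, $x_n$ converges and $\sum_n\epsilon_nx_n<\infty$, so $x_n\to0$. It follows that
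\[
u_n(\theta(n))=u_n(0)+o(1)=\tfrac12+\tfrac1{50}E[\sin(\log|\delta_n\Delta|)]+o(1),
\]
which does not converge by (\ref{osc}).
\end{proof}

\section{Conclusions}

We proved that, for SF Reinforce on general state and action spaces, the performance converges and all limit points are stationary. No continuity of the objective is needed in the interior of the parameter set. As in the smooth theory, stationarity does not imply optimality; for instance, every interior point of a plateau is stationary. The exponent $\mu$ has not been optimized. The example in Proposition~\ref{sharp} uses heavy-tailed returns, and we do not know the best step-size threshold when the returns are bounded.

\end{document}
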